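# Capacity, Freshness and Latency of Grid Vehicular Caching Networks: An Order-Optimal Law and a Mobility Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an information-centric vehicular network (ICVN), cache updates and content deliveries compete for the same spectrum. The resulting trade-off among capacity, age of information (AoI) and latency has mainly been studied at a single roadside unit (RSU). This paper determines it, up to constant factors, for a whole network. The model is an $n\times n$ grid with $S$ dynamic items, uniform requests, bounded vehicle density, known routes and free signalling. An item fits in one slot, and the latency target $D$ is at most the AoI target $A$. We prove an explicit lower bound on bandwidth that holds under arbitrary network coding and arbitrary routes with a given speed limit. The bound is attained for parked vehicles and for Manhattan traffic. If $D$ and the number of items per cell are at most the dwell time $\tau$ in a cell, it is also attained for any traffic that makes steady progress, and within a factor $\log^4 n$ in AoI for randomly turning traffic. Where it is attained, the law has a threshold. At fixed bandwidth, with $A\gg n$ and $1\ll S/A\le n$, the best latency is of order $S/A$ and the capacity is of order $A/S$ if $A\ll\sqrt{S\tau}$. If $A\gg\sqrt{S\tau}$, latency of order $\sqrt{S/A}$ and capacity of order $\sqrt{A/S}$ are achieved together.

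## 1. Introduction

Vehicles need information that keeps changing, such as the state of junctions, car parks and road segments. An ICVN lets them request this information by name and obtain it from any node that holds a copy. For static content, storage limits the number of copies. For dynamic content the limit is the radio, since each copy must be renewed over the channel that also carries the deliveries.

Zhang *et al.* [1] formulated this conflict for one RSU. They analyzed the capacity, the service latency and the AoI of received content under three schemes. Their analysis contains neither other RSUs nor vehicle motion, so three questions about the network remain. How fresh and how prompt can the service be when every RSU and vehicle may cache and relay? Can a better scheme, possibly coded, improve on the natural ones? Is mobility an obstacle or a resource?

In this work, we answer these questions for a grid of cells with bounded vehicle density, known routes and free signalling. We assume that a cell can send at least one item per slot and that the latency target does not exceed the AoI target. One explicit function, given in (1), then governs the required bandwidth.

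Its main consequence concerns mobility. In the classical results, mobility raises capacity at the price of a long delay [6], [7]. With dynamic content, vehicles can carry a version *before* it is requested, so the travel time is charged to the AoI. Above a threshold on the tolerated AoI, capacity and latency both improve by polynomial factors. This can happen even when requests are answered long before a vehicle leaves its cell.

The main contributions are as follows:

- For uniform requests, we prove a lower bound on bandwidth for every scheme, with arbitrary coding across items, versions and nodes, and for all routes (Theorem 1).
- We attain the bound within constant factors for parked vehicles and Manhattan traffic. If the latency target and the number of items per cell are at most the dwell time, we attain it for all traffic that makes steady progress (Theorem 2).
- Under the same two restrictions, randomly turning vehicles attain the bound within a factor $\log^4 n$ in AoI, although their displacement is only diffusive (Theorem 3).
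- We locate the mobility threshold (Corollary 1). The law extends to Zipf popularity of content types with exponent below one. For parked or Manhattan traffic it extends to arbitrary popularity of content types, with a logarithmic loss in bandwidth (Theorem 4).

Section 2 reviews related work and Section 3 gives the model. Section 4 proves the lower bound, and Section 5 constructs the schemes. Section 6 draws out the trade-offs, and Section 7 concludes.

## 2. Literature Review

### 2.1 Fresh Content at a Single Cache

The RSU-centric scheme of [1] refreshes all items in turn, and its minimum AoI grows linearly with the number of items. The request-adaptive scheme of [1] refreshes an item with some probability when it is requested. Later work introduced age thresholds [2], drift-plus-penalty scheduling [3], and index policies that let requests wait for a fetch [4]. All of these concern one cache.

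### 2.2 In-network Caching at Scale

Network scaling laws go back to Gupta and Kumar [5]. For $S$ equally popular static items and caches of size $M$, multihop retrieval gives throughput of order $\sqrt{M/S}$ [8], [9], and the corresponding delay is studied in [10]. Alfano *et al.* [11] found that mobility can hurt such networks. These works do not charge for filling the caches. Azimdoost *et al.* [12] give cached copies a limited lifetime, but do not constrain the age of the delivered version.

The closest precedents for balancing updates against queries are the read/write data management strategies of Maggs *et al.* [13] and the comb-needle scheme of Liu *et al.* [14]. Our scheme for parked vehicles uses the same idea of pushing along spaced lines and pulling across them. Both works treat static nodes without network coding.

### 2.3 Age of Information in Large Networks

AoI scaling is known for source–destination pairs in static [15] and mobile [16] networks, and for the spreading of one dynamic item through contacts [17]. These models have no catalog served on request, so they have no request latency. To our knowledge, no earlier work characterizes capacity, AoI and latency jointly for a caching network.

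Several tools below are borrowed. Lemma 1 is a random-demand form of the cut-set argument for coded caching [18]. Cuts that move in time were used in [19] to bound the completion time of network codes. Spreading each item over many nodes follows Valiant's load balancing [20], and Lemma 7 is the standard drift argument for maximal scheduling [21].

## 3. Information-Centric Vehicular Network

### 3.1 Roads and Vehicle Traffic

The city is an $n\times n$ torus of cells, where $n\ge2$ is a power of two. Distances are in the maximum norm, so a *square of radius* $w$ has at most $(2w+1)^2$ cells. Each cell has one RSU and the publishers of $\sigma\ge1$ items, giving $S=\sigma n^2$ items in total. There is no wired backhaul.

Slots are indexed by the integers and grouped into *epochs* of $\tau$ slots. Between two epochs, each vehicle stays or moves to one of the four adjacent cells. The speed limit is $v=1/\tau$, and $v=0$ means that all vehicles are parked. Every cell always contains between $1$ and $\kappa$ vehicles. The lower bound needs nothing more. The schemes use one of three kinds of traffic.

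- **Manhattan.** Every cell always contains, for each of the four directions, a vehicle that moves in that direction after every epoch.
- **Cruising.** Every cell always contains a *cruising vehicle*. This is one that, for each $m\le n$, visits at least $m$ rows or at least $m$ columns in any $\kappa m$ consecutive epochs. Manhattan traffic is cruising.
- **Random-turn.** Every cell contains four vehicles. After each epoch they are assigned to the four exits by a uniform permutation, independently over cells and epochs. Each vehicle thus performs a simple random walk.

### 3.2 Content and Transmission

At the start of each slot, the publisher of each item obtains a new version. All versions are independent uniform strings of $L$ bits, so an update costs a whole item, as in [1]. Data sizes are measured in items, that is, in units of $L$ bits.

In each slot the nodes of a cell together send one *word* of size at most $B$, where the *bandwidth* satisfies $B\ge1$. The word is heard by all nodes in that cell and the four adjacent cells. This is the usual cell abstraction of the protocol interference model [5], [7]. A node may send any function of the words it heard in earlier slots and the versions it has published. Storage is unlimited.

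### 3.3 Requests and Performance Metrics

From slot $1$ on, each vehicle raises an independent Poisson number of requests per slot, with mean $\lambda>0$. Until Section 6.2, each request names an independent uniform item. Requests, routes and versions are mutually independent.

Signalling is free and instantaneous. The *control information* $\Omega_t$ consists of the requests up to slot $t$, all routes, and an independent random seed. It determines the coding maps used in slot $t$, the requests completed in that slot, and the generation slots of the versions they receive.

Suppose a request is raised in slot $t$ and completed at the end of slot $t'\ge t$ with the version generated in slot $t''$. The vehicle must recover that version exactly from the words it has heard. The *latency* is $t'-t+1$ and the *AoI* is $t'-t''+1$.

An average is the limit superior, as $N\to\infty$, of the expected sum over requests raised by slot $N$ divided by their expected number. The pair $(A,D)$ is *achievable* if, for some $L$, some scheme has average AoI at most $A$ and average latency at most $D$. We consider $1\le D\le A$. Logarithms are binary, and constants depend only on $\kappa$ unless stated otherwise.

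## 4. Freshness and Latency Analysis

This section defines the bandwidth function and shows that no scheme beats it by more than constant factors.

### 4.1 The Bandwidth Function

Set $\Phi(A,D)=\infty$ for $A<n$. For $A\ge n$, set

$$
\Phi(A,D)=\min_{r\in\{0,\dots,n\},\ r\le D}\left[\frac SA\,u_A(r)+\lambda\,g_D(r)\right],\tag{1}
$$

where

$$
u_A(r)=\begin{cases}1,&r=0,\\[2pt] \dfrac1{r^2}+\dfrac{\mathbf 1\{vA<n\}}{r+vA},&0<r<n,\\[6pt] 0,&r=n,\end{cases}
\qquad
g_D(r)=\begin{cases}1,&1\le r\le vD,\\ r,&\text{otherwise.}\end{cases}
$$

The function $\Phi$ is nonincreasing in $A$ and $D$. Its two terms are the costs of cache update and content delivery when requests are served from distance $r$.

Each $r\times r$ region must take in $S$ items every $A$ slots. Its nodes hear $O(r^2)$ words per slot, which gives the term $1/r^2$. Unless vehicles can cross the city in time, the data must also cross a boundary of length $O(r+vA)$ by radio. A delivery costs $r$ transmissions by radio, or $O(1)$ if there is time to carry it.

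The RSU-centric and conventional schemes of [1] correspond to $r=1$ and $r=n$. With $r=0$, every vehicle holds every item.

### 4.2 What a Region Can Know

Fix a scheme that achieves $(A,D)$, and put

$$a=\lceil 8A\rceil,\qquad d=\lceil 8D\rceil,\qquad \varepsilon=10^{-4}/\kappa .$$

A request is *good* if its AoI is at most $a$ and its latency is at most $d$. By Markov's inequality, the long-run fraction of good requests is at least $3/4$.

We condition on the routes and on the slot and vehicle of every request. The requested items remain independent and uniform. The *knowledge* of a node at time $t$ is the list of words it heard before slot $t$. "Determined" always means determined once the control information is fixed.

Relative to a slot $t$, a version is *old* if it was generated in slot $t-a$ or earlier. Words sent in those slots are determined by old versions. A good request raised in slot $t$ or later receives a version that is not old.

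**Lemma 1.** Let $\mathcal K$ be a fixed set of $k$ requests raised in $[t,t+d)$. Fix a set $\mathcal N$ of items and two lists of words, specified by their cells and slots. The list $Z$ is sent before slot $t$ and has total size at most $z$. The list $Y$ has total size at most $y$. Suppose that the knowledge of the requesting vehicles at time $t+2d$ is determined by $Z$, $Y$, the old versions and the versions of the items in $\mathcal N$. Then the expected fraction of good requests in $\mathcal K$ is at most

$$\frac{|\mathcal N|+z+k-1}{S}+\frac yk .$$

*Proof.* First fix all control information, so that only the versions are random. Let $O$ consist of the old versions and all versions of items in $\mathcal N$. For $s\notin\mathcal N$, let $X_s$ consist of the versions of $s$ generated in $(t-a,t+2d]$. Order these items and define

$$i_s=I\big(X_s;Z\mid O,(X_{s'})_{s'<s}\big).$$

By the chain rule, $\sum_s i_s\le zL$.

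Let $J$ be the set of items outside $\mathcal N$ requested in $\mathcal K$, and let $J'\subseteq J$ contain those with a good request in $\mathcal K$. Let $W$ contain, for each item of $J'$, the version received by one such request. Then $W$ is uniform on $|J'|L$ bits, independent of $O$, and determined by $(Z,Y,O)$. Hence

$$|J'|L=I(W;Z,Y\mid O)\le I(X_J;Z\mid O)+yL\le\sum_{s\in J}i_s+yL .$$

The last step is the chain rule over $J$. Since the items are independent, conditioning on further items can only increase each term.

Now average over the requested items and the seed. The numbers $i_s$ depend only on $\Omega_{t-1}$, because $Z$ is sent before slot $t$. They are therefore independent of $J$, and $\Pr[s\in J]\le k/S$. Thus $\mathbb E|J'|\le kz/S+y$.

The number of good requests is at most $|J'|$, plus the number of requests for items in $\mathcal N$, plus the number of pairs of requests for the same item. The last two have means $k|\mathcal N|/S$ and $k(k-1)/(2S)$. Divide by $k$. ∎

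A vehicle that enters a region brings its whole memory, so a fixed boundary is a weak cut. We use a boundary that retreats as fast as vehicles can approach it.

**Lemma 2.** Let $t_0<t_1$, and let $Q$ and $Q'$ be concentric squares of radii $w$ and $w'=w+\lceil v(t_1-t_0)\rceil$. The knowledge at time $t_1$ of the nodes then in $Q$ is determined by the knowledge at time $t_0$ of the nodes then in $Q'$, the versions published in $Q'$, and a fixed list of at most $4(2w'+1)(t_1-t_0)$ words sent in $[t_0,t_1)$.

*Proof.* For $t_0\le t\le t_1$, let $Q_t\subseteq Q'$ be the concentric square whose radius is $w$ plus the number of epoch changes between slots $t$ and $t_1$. A node in $Q_{t+1}$ during slot $t+1$ was in $Q_t$ during slot $t$. In that slot it heard words from cells of $Q_t$, which are computed by nodes in $Q_t$, and words from the at most $4(2w'+1)$ cells adjacent to $Q_t$. Put the latter on the list and use induction on $t$. ∎

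Call an integer $w$ with $1\le w\le\varepsilon n$ *poor* if at least one of the following holds:

$$w^2aB\le\varepsilon S,\tag{2}$$

$$va\le\varepsilon n\quad\text{and}\quad (w+va)\,aB\le\varepsilon S.\tag{3}$$

In either case $waB\le\varepsilon S$.

Let $Q$ be a square of poor radius. We claim that the knowledge at time $t$ of the nodes then in $Q$ is determined by the old versions, the versions of a set $\mathcal N$ containing all items published in $Q$, and a list $Z$ of earlier words of size $z$, where

$$|\mathcal N|+z\le S/16.\tag{4}$$

Under (2), let $Z$ be all words that these nodes heard in $(t-a,t)$. A node hears five words per slot, and the fixed nodes of a cell hear the same ones. So $z\le45(\kappa+1)w^2aB\le45(\kappa+1)\varepsilon S$, and $|\mathcal N|\le9\varepsilon^2S$ suffices.

Under (3), apply Lemma 2 with $t_0=t-a$ and $t_1=t$. Here $2w'+1\le5(w+va)$, so $z\le20\varepsilon S$ and $|\mathcal N|\le100\varepsilon^2S$. Both cases give (4).

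### 4.3 A Lower Bound for All Schemes

**Lemma 3.** The following hold.

(a) $n\le8a$.

(b) The radius $4d$ is not poor.

(c) If $aB\le\varepsilon S$, then $\lambda\le322B$.

(d) If $w\ge8(vd+1)$ is poor, then $\lambda w\le12320B$.

*Proof.* Information advances at most two cells per slot, one by radio and one by vehicle.

(a) The publisher for a good request lies within distance $2a+d\le3a$ of the cell where the request was raised. Thus $(6a+1)^2/n^2\ge3/4$, and $a\ge8$ gives the claim.

(b) Consider one request raised in slot $t$. Take the square of radius $4d$ around the vehicle's position in slot $t+2d$. The vehicle's knowledge at that time is determined by the knowledge in this square at time $t$ and the versions published in it. If $4d$ were poor, Lemma 1 with $k=1$, $y=0$ and (4) would make each request good with probability at most $1/16$, a contradiction.

(c) Divide time into windows of $d$ slots. Split the requests of each vehicle in each window $[t,t+d)$ into groups of $k=\lceil160dB\rceil\le161dB$, leaving fewer than $k$ over. Apply Lemma 1 to each group, with $\mathcal N$ empty. Let $Z$ and $Y$ be the words that the vehicle hears in $(t-a,t)$ and in $[t,t+2d)$, so $z=5aB$ and $y=10dB$.

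The good fraction in a group is at most $166\varepsilon+1/16<1/4$. A vehicle raises $\lambda d$ requests per window on average. Hence $3/4\le1/4+k/(\lambda d)$, which gives (c).

(d) Take a power of two $\rho\in(w/4,w/2]$ and tile the torus with $\rho\times\rho$ blocks. Consider the requests raised in one block during one window $[t,t+d)$. In slot $t+2d$, their vehicles lie in a square of radius $\rho+\lceil2vd\rceil$.

Apply Lemma 2 from $t$ to $t+2d$. The outer radius is $\rho+2\lceil2vd\rceil\le w$, so (4) applies, and the listed words have size at most $y=24wdB$. Form groups of

$$k=\lceil16y\rceil\le385\,wdB\le385\,\varepsilon S\le S/16$$

requests. By Lemma 1, the good fraction in a group is at most $3/16$. A block raises at least $\lambda\rho^2d$ requests per window on average. As in (c), we get $k\ge\lambda\rho^2d/2\ge\lambda w^2d/32$, which gives (d). ∎

**Theorem 1.** There is a constant $C$ such that the following holds for all routes allowed in Section 3.1, all $B\ge1$ and all $1\le D\le A$. If $(A,D)$ is achievable with bandwidth $B$, then

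$$\Phi(CA,CD)\le CB .$$

*Proof.* Take $C$ large. By Lemma 3(a), $CA\ge n$. If $aB>\varepsilon S$, the choice $r=0$ in (1) proves the claim. We may therefore assume $aB\le\varepsilon S$, so that $\lambda=O(B)$ by Lemma 3(c).

Let $w$ be the smallest positive integer that is not poor. By Lemma 3(b), $w\le4d$. Choose $r=n$ if $w>\varepsilon n$, and $r=w$ otherwise. In both cases $r\le w/\varepsilon\le CD$.

*Update term.* It vanishes if $r=n$. Otherwise both (2) and (3) fail for $r$. The failure of (2) gives $S/(ar^2)<B/\varepsilon$. The failure of (3) gives either $S/(a(r+va))<B/\varepsilon$ or $va>\varepsilon n$. In the latter case $vCA\ge n$, and the indicator in $u_{CA}$ is zero. So the update term is $O(B)$.

*Delivery term.* If $w-1\ge8(vd+1)$, apply Lemma 3(d) to the poor radius $w-1$. This gives $\lambda g_{CD}(r)\le\lambda r=O(B)$. Otherwise $r\le17\max\{vd,1\}/\varepsilon$. Then $g_{CD}(r)=1$ if $vd\ge1$, and $g_{CD}(r)\le17/\varepsilon$ if $vd<1$. Since $\lambda=O(B)$, the delivery term is again $O(B)$. ∎

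The proof needs the two average constraints only along one common sequence of horizons $N\to\infty$. We use this in Section 6.2.

## 5. Scheme Design and Optimization

This section constructs schemes that meet Theorem 1 and code only within single versions. The *load* of a procedure is the largest amount it sends in a cell in one slot. Loads of concurrent procedures add. We take $L$ large and divisible enough for all splittings below, and pad every transport delay to its worst-case value.

### 5.1 Cache Update

**Lemma 4.** Suppose that in each slot every RSU has a message of size at most $\alpha$. Each RSU in the same row within distance $\rho\ge1$ needs a function of this message of size at most $\beta$. This can be done by radio with load $O(\rho\alpha)$ and delay $O(\rho)$. In Manhattan traffic it can be done with load $O(\alpha+\rho\beta)$ and delay $O(\rho\tau)$. The same holds for columns.

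*Proof.* By radio, relay each message $\rho$ cells in both directions, one cell per slot.

With vehicles, each RSU gives its messages to the eastbound and westbound vehicles in its cell. They hand the required data to the RSUs $j$ cells away $j$ epochs later. In one epoch, an RSU receives at most $2\rho$ batches, each of size at most $\tau\beta$. ∎

Let $r\le n$ be a power of two, and tile the torus with $r\times r$ *clusters*. We use a Reed–Solomon code over a binary extension field with at least $\kappa n^2$ elements. Write a version as a list of *stripes*, each a polynomial of degree less than $r^2$. Its *share* at a field point lists the values of all stripes at that point, and has size $1/r^2$. Any $r^2$ shares at distinct points determine the version, stripe by stripe.

A version is *placed* if, in every later slot, each cluster has $r^2$ *holders*, one in each cell, whose shares are at distinct points.

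**Lemma 5.** Suppose that the publishers of each cell release at most $\sigma'$ versions every $T$ slots, and let $S'=\sigma'n^2$. These versions can be placed as follows.

(a) In any traffic, with load $O(S'/(Tr))$, within $O(T+n)$ slots.

(b) In Manhattan traffic, with load $O(S'/(Tr^2))$, within $O(T+n\tau)$ slots.

(c) In cruising traffic with $vT\ge\kappa$, within $O(T+n)$ slots, with load

$$O\!\left(\frac{S'}{T}\Big(\frac1{r^2}+\frac1{\min\{vT,n\}}\Big)\right).$$

*Proof.* (a), (b) Choose distinct points $\xi_{ij}$ for $i,j\in\mathbb Z_r$. The RSUs with coordinates congruent to $(i,j)$ modulo $r$ will hold the share at $\xi_{ij}$.

Publishers upload to their RSU at rate $\sigma'/T$. First, along the publisher's column, each RSU obtains the $r$ shares needed in its row. This is Lemma 4 with $\rho=n$, $\alpha=\sigma'/T$ and $\beta=\alpha/r$. Second, along each row, every RSU obtains its own share. Now $\alpha=n\sigma'/(rT)$ and $\beta=\alpha/r$. Since $r\le n$, the two options of Lemma 4 give (a) and (b).

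(c) Let $\ell$ be the largest power of two not exceeding $\min\{vT/\kappa,n\}$. Split the stripes of each version into $\ell$ equal *sections*. By the two radio steps above, bring section $i$ to all RSUs in rows congruent to $i$ modulo $\ell$. Do the same for columns. The load is $O(S'/(T\ell))$.

Give every vehicle its own field point. Split each section into $P=\lfloor vT/(\kappa\ell)\rfloor\ge1$ equal batches. After the sections arrive, run $P$ rounds of $\kappa\ell$ epochs each. In every epoch of round $p$, each RSU sends each vehicle in its cell that vehicle's share of batch $p$ of the RSU's two sections, for all $S'$ versions. The load is at most

$$\frac{2\kappa S'}{P\ell r^2\tau}=O\!\left(\frac{S'}{Tr^2}\right).$$

The rounds last at most $T$ slots, so at most two releases overlap.

In one round, a cruising vehicle visits $\ell$ consecutive rows or $\ell$ consecutive columns. It therefore receives its share of batch $p$ of every section. After $P$ rounds it has its entire share. One cruising vehicle in each cell then serves as the holder. ∎

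### 5.2 Content Delivery

Divide time into *frames* of $F$ slots.

**Lemma 6.** Suppose that at the start of each frame every vehicle names at most $k$ placed versions. They can be delivered by radio with load $O(rk/F)$ within $F+O(r)$ slots. In Manhattan traffic they can be delivered with load $O(k/F)$ within $F+O(r\tau)$ slots.

*Proof.* Split each vehicle's versions into $F$ chunks of whole stripes, one chunk for each slot of the frame. A chunk has size at most $k/F$. Let $\Delta$ be the fixed delay of the pipeline below. The chunk of slot $t$ is *ordered* by the cell in which the vehicle will be in slot $t+\Delta$. Each cell thus orders at most $\kappa$ chunks per slot.

In slot $t$, each holder gives its RSU its share of every chunk ordered in its cluster. This has total size at most $\kappa k/F$ per cell. The RSUs send these shares along rows to the column of the ordering cell, and then along that column to the cell. Both steps are instances of Lemma 4 with $\rho=r$, $\alpha=\kappa k/F$ and $\beta=\alpha/r$. The ordering RSU decodes the chunk and sends it to the vehicle in slot $t+\Delta$. ∎

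Put $k=\lceil4\kappa\lambda F\rceil$. Each waiting request belongs to two queues, that of its vehicle and that of its publisher's cell. At the start of each frame, scan the requests raised earlier, oldest first. Admit a request if fewer than $k$ have been admitted in this scan from each of its two queues.

**Lemma 7.** On average, a request is refused at most three times.

*Proof.* The arrivals to queue $i$ in a frame are Poisson with mean $\mu_i\le k/4$. Suppose a scan admits $s_i$ of its requests and refuses $q_i$. Let $V$ be the sum of the squared queue lengths just before a scan. Its expected change by the next scan is at most

$$\sum_i2q_i(\mu_i-s_i)+\sum_i(\mu_i+\mu_i^2).$$

A refused request with queues $i,j$ has $s_i+s_j\ge k$, so it contributes at most $-k$ to the first sum. The second sum is at most $3k$ times the expected number of new requests.

Requests raised after slot $N$ do not affect earlier ones, so we may delete them. Summing over all frames and using $V\ge0$, with $V=0$ initially, proves the claim. ∎

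### 5.3 The Order-Optimal Scheme

**Theorem 2.** Let $B\ge1$ and $1\le D\le A$. Assume that $v=0$, or that the traffic is Manhattan, or that it is cruising and $\max\{\sigma,D\}\le\tau$. There is a constant $C$ such that, if $C\Phi(A,D)\le B$, then $(CA,CD)$ is achievable with bandwidth $B$.

*Proof.* Since $\Phi$ is finite, $A\ge n$. Let $r$ attain the minimum in (1). If $r>0$, round it down to a power of two, which costs at most a factor of four. For a constant $K\ge\kappa$, put $T=\lceil KA\rceil$ and $F=\lceil KD\rceil$.

We give a scheme with AoI $O(T)$, average latency $O(F)$ and load at most

$$C_0\big(\Phi(A,D)+1/K\big),\tag{5}$$

where $C_0$ does not depend on $K$. Since $B\ge1$, taking $K\ge2C_0$ and then $C$ large proves the theorem.

**Case 1: $r=0$.** Every $T$ slots, bring all items to all RSUs by Lemma 5(a) with clusters of one cell. All RSUs then broadcast them in the same order over $T$ slots. The load is $O(S/T)$, and each vehicle answers its own requests at once.

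**Case 2: $0<r<n$.** Release all items every $T$ slots and place them as follows.

- If $vA<r$, use Lemma 5(a). Here $1/r\le2/(r+vA)$.
- If $r\le vA<n$, use Lemma 5(c). Here $1/\min\{vT,n\}\le2/(r+vA)$.
- If $vA\ge n$ and the traffic is Manhattan, use Lemma 5(b). Here $n\tau\le A$.
- If $vA\ge n$ and the traffic is only cruising, use Lemma 5(c). Its extra term is $S/(Tn)=\sigma n/T\le\tau n/T\le1/K$.

In each case the load obeys (5), and placement takes $O(T)$ slots.

Each admitted request names the latest placed version of its item. Deliver by Lemma 6, using vehicles if $2\le r\le vD$ and radio otherwise. The first option does not arise when $D\le\tau$. Since $g_D(r)\le D$, the delivery load is

$$O\big(g_D(r)k/F\big)=O\big(\lambda g_D(r)+1/K\big).$$

Delivery takes $O(F)$ slots. By Lemma 7, the average latency is $O(F)$.

**Case 3: $r=n$.** At the start of each frame, publishers release current versions for the admitted requests, at most $k$ per cell. Place them by Lemma 5 with $\sigma'=k$ and period $F$, using (b) if $n\le vD$ and (a) otherwise. This takes $O(F)$ slots, with load $O(g_D(n)k/F)$. A fixed number of frames later, deliver as in Case 2. The AoI is $O(F)$, and $F\le T$. ∎

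In these settings, Theorems 1 and 2 determine the achievable region up to constant factors. In particular, coding across items or versions gains at most constant factors.

### 5.4 Randomly Turning Vehicles

A randomly turning vehicle travels only about $\sqrt{vA}$ cells in time $A$. One might expect this distance to replace $vA$ in (1). It does not, because data can be relayed over many short rides.

**Theorem 3.** Let the traffic be random-turn, with $B\ge1$, $1\le D\le A$ and $\max\{\sigma,D\}\le\tau$. There is a constant $C$ such that, if $C\Phi(A,D)\le B$, then $(CA\log^4n,\;CD)$ is achievable with bandwidth $B$.

*Proof.* Keep $r$, $K$ and $F$ from the previous proof. Since $D\le\tau$, that proof uses radio only, except for the placement in Case 2 with $r\le vA$. We replace this placement. We may assume $vA<n^2$, since otherwise $S\le A$ and Case 1 has load $O(1/K)$.

*Step 1: links made of rides.* Let $\ell\le n/2$ be a power of two, and let $c,c'$ be cells at distance $\ell$ in one row or column. A simple random walk on $\mathbb Z^2$ visits a given point at graph distance at most $\ell$ within $\ell^2$ steps with probability $\Omega(1/\log(2\ell))$. Indeed, by the local central limit theorem [22, Ch. 2], the expected number of visits is $\Omega(1)$, while it is $O(\log(2\ell))$ when the walk starts at that point. The bound carries over to the torus.

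In a window of $2\ell^2+1$ epochs, a vehicle offers a *ride* if it visits $c$ and later $c'$. At least $2\ell^2$ vehicles start within graph distance $\ell$ of $c$. By the strong Markov property, each offers a ride with probability $\Omega(1/\log^2n)$. So the number of vehicles offering a ride has mean $\Omega(\ell^2/\log^2n)$. It is at most $12\ell^2$, since $c$ holds four vehicles per epoch.

The counts in disjoint windows are independent. Group $M=\lceil C_1\log^3n\rceil$ windows into a *phase*. By the Chernoff bound, a phase has $\Omega(M\ell^2/\log^2n)$ rides except with probability $n^{-\Omega(C_1)}$. Otherwise we say that it *fails*.

To carry a stream of rate $b$ from $c$ to $c'$, divide the data gathered in one phase equally among the guaranteed number of rides in the next. Each ride carries $O(b\tau\log^2n)$, loaded in one epoch and unloaded in one epoch. At most four rides use an endpoint in any epoch. This *link* therefore has load $O(b\log^2n)$ at its endpoints, with a constant independent of $C_1$, and delay $O(\tau\ell^2\log^3n)$. Data assigned to a failed phase is dropped.

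*Step 2: halving the cluster side.* Release all items every $T=\lceil KA\log^3n\rceil$ slots. Let $m\ge r$ be the largest power of two not exceeding $\min\{vA,n\}$. Cut each of the $r^2$ shares of Lemma 5(a) into $(m/r)^2$ equal pieces. Index the pieces by $\mathbb Z_m^2$, so that reducing an index modulo $r$ gives its share.

*Level $x$* is reached when each RSU holds all pieces whose index is congruent to its coordinates modulo $x$. The radio procedure of Lemma 5(a) reaches level $m$ with load $O(S/(Tm))$. At level $r$ the release is placed.

To pass from level $2x$ to level $x$, each RSU sends its pieces $x$ cells east. It then sends all pieces it now holds $x$ cells north. These streams have rate at most $S/(Tx^2)$. Send each over $x/\ell$ consecutive links of length $\ell=\min\{x,m/x\}$. A link carries $x/\ell$ streams, so its rate is at most

$$\frac{S}{Tx\ell}\le\frac ST\Big(\frac1{r^2}+\frac1m\Big).$$

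Since $x\ell\le m\le vA$, the delay along a route is

$$\frac x\ell\cdot O(\tau\ell^2\log^3n)=O(A\log^3n).$$

There are at most $\log n$ levels, and each cell is an endpoint of $O(1)$ links per level. The total load is

$$O\!\left(\frac{S}{KA}\Big(\frac1{r^2}+\frac1m\Big)\right),$$

which obeys (5) by the second and fourth estimates in Case 2. A release takes $O(A\log^4n)$ slots.

*Step 3: failures.* Since $vA<n^2$, one release uses at most $Kn^{O(1)}$ pairs of a link and a phase. For large $C_1$, none of them fails with probability at least $1/2$. Discard any release that meets a failure.

Releases separated by a large enough multiple of $A\log^4n$ slots depend on disjoint epochs, so they succeed independently. At any slot, the latest placed release thus has expected age $O(A\log^4n)$. Admissions are independent of the routes, so the average AoI has the same order. ∎

## 6. AoI, Latency and Capacity Trade-off

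### 6.1 The Mobility Threshold

The *capacity* is the supremum of the rates $\lambda$ at which $(A,D)$ is achievable, or zero if there is none. Consider a sequence of networks with fixed $\kappa$ and $B$, on which constants may now depend. Write $x\ll y$ for $x/y\to0$, and put $h=S/A$.

**Corollary 1.** Assume the traffic conditions of Theorem 2, $D\le A$ and $n\ll A\ll S$. Define

$$
r^*=\begin{cases}\min\{h,n\},&\text{if }vA\ll\min\{h,n\},\\ \min\{\sqrt h,n\},&\text{if }vA\gg\min\{h,n\}.\end{cases}
$$

In either case there are constants $c_1,c_2>0$ such that, eventually along the sequence, the capacity is:

1. zero, if $D\le c_1r^*$;
2. $\Theta(1/r^*)$, if $D\ge c_2r^*$ and $vD\le c_1r^*$;
3. $\Theta(1)$, if $vD\ge c_2r^*$.

*Proof.* If $\lambda$ is achievable, Theorem 1 gives an $r\le CD$ with $h\,u_{CA}(r)=O(1)$ and $\lambda g_{CD}(r)=O(1)$. Since $h\to\infty$, we have $r\ne0$. Either $r=n$ or $r^2=\Omega(h)$. When $vA\ll\min\{h,n\}$, we also have $r=n$ or $r+CvA=\Omega(h)$. So $r=\Omega(r^*)$ in both cases. This gives the three upper bounds for small $c_1$.

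For the lower bounds, apply Theorem 2 to $(A/C,D/C)$ with $r=\min\{n,\lceil Kr^*\rceil\}$. For a large constant $K$, the update term is eventually at most $B/(2C)$. The delivery term is $O(\lambda r^*)$, and it equals $\lambda$ if $vD\ge c_2r^*$ with $c_2$ large. ∎

For $h\le n$, the threshold $vA\approx h$ is $A\approx\sqrt{S\tau}$, and the corollary gives the following orders.

| Regime | Minimum latency | Capacity |
|---|---|---|
| $A\ll\sqrt{S\tau}$, including parked vehicles | $S/A$ | $A/S$ |
| $A\gg\sqrt{S\tau}$ and $vD\ll\sqrt{S/A}$ | $\sqrt{S/A}$ | $\sqrt{A/S}$ |

Below the threshold, no use of the vehicles improves on RSU caching by more than constant factors. Above it, the network performs like a static-content network [8], [9] whose nodes hold $A$ items each and are filled for free.

For example, let $\sigma=1$, $\tau=\sqrt n$ and $A=n^{1.3}$. With parked vehicles, every scheme has latency $\Omega(n^{0.7})$ and capacity $O(n^{-0.7})$. With any cruising traffic, latency $O(n^{0.35})$ is achieved at request rate $\Omega(n^{-0.35})$. By Theorem 3, random-turn traffic achieves the same up to polylogarithmic factors. This latency is a vanishing fraction of the dwell time.

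### 6.2 Heterogeneous Popularity

Let each cell publish one item of each of $\sigma$ *types*. A request names a uniform cell and, independently, type $j$ with probability $p_j$, where $p_1\ge\dots\ge p_\sigma>0$.

Divide the types into $G=\lfloor\log\sigma\rfloor+1$ groups. Group $i$ contains the types $2^i\le j<2^{i+1}$ and has total probability $\pi_i$. Let $\Phi_i$ be the function (1) with $S$ replaced by $2^in^2$ and $\lambda$ by $\pi_i\lambda$. Define

$$
\Psi(A,D)=\inf\Big\{\max_i\Phi_i(A_i,D_i):\ 1\le D_i\le A_i,\ \ \sum_i\pi_iA_i\le A,\ \ \sum_i\pi_iD_i\le D\Big\}.
$$

**Theorem 4.** Let $B\ge1$ and $1\le D\le A$.

(a) If $p_\sigma\ge1/(\eta\sigma)$, then Theorems 1–3 hold with constants that also depend on $\eta$. This covers Zipf popularity with exponent $0\le\theta<1$, with $\eta=1/(1-\theta)$.

(b) There is a constant $C$ such that, for any popularity and any routes, achievability of $(A,D)$ with bandwidth $B$ implies $\Psi(CA,CD)\le CB$. Conversely, if $v=0$ or the traffic is Manhattan, then $C\Psi(A,D)\le B$ implies that $(CA,CD)$ is achievable with bandwidth $GB$.

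*Proof.* The schemes of Section 5 use the popularity only in Lemma 7, which needs all publisher cells to be equally likely. This gives achievability in (a). For (b), run one scheme per group, each on its own band of width $B$.

For the lower bounds, take a set $I$ of types, each with probability at least $p$. Mark each request for a type $j\in I$ independently with probability $p/p_j$. The marked requests form a uniform Poisson demand on $|I|n^2$ items, independent of the other requests. Put the other requests and the versions of the other items into the random seed. Theorem 1 then applies to the marked requests.

For (a), take all types and $p=1/(\eta\sigma)$. A fraction $1/\eta$ of the requests is marked, so their averages are at most $\eta A$ and $\eta D$. The Zipf case follows from $\sum_{j\le\sigma}j^{-\theta}\le\sigma^{1-\theta}/(1-\theta)$.

For (b), use the disjoint sets $I_i=\{j:2^{i-1}<j\le2^i\}$ with $p=p_{2^i}$. Then $|I_i|\ge2^{i-1}$, and the marked fraction is $\nu_i=|I_i|p_{2^i}\ge\pi_i/2$. Along a subsequence of horizons, the averages of the marked demands converge to values $A_i',D_i'\ge1$ with $\sum_i\nu_iA_i'\le A$ and $\sum_i\nu_iD_i'\le D$.

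Apply Theorem 1, with its constant $C'$, to the pair $(A_i'+D_i',D_i')$. Since (1) is monotone and homogeneous of degree one in $(S,\lambda)$,

$$\Phi_i\big(C'(A_i'+D_i'),\,C'D_i'\big)\le2C'B .$$

The $\pi$-averages of the two arguments are at most $4C'A$ and $2C'D$. This proves (b). ∎

Part (a) includes the two popularity profiles on which [1] compares its schemes: uniform, and Zipf with exponent $0.56$.

## 7. Conclusions and Future Work

The trade-off among capacity, freshness and latency has been determined up to constant factors for a grid ICVN, under the traffic conditions of Theorem 2. The lower bound holds for all routes and all network codes in the model. Vehicle caching gains nothing in order below a threshold on the tolerated AoI, and improves both latency and capacity above it. Under the conditions of Theorem 3, random turns cost at most a polylogarithmic factor in AoI.

The results assume bounded vehicle density, independent versions, known routes, free signalling, $B\ge1$ and $D\le A$, and the constants have not been optimized. Future work includes dense traffic, where coded multicast may give more than a constant gain, as well as correlated versions and location-dependent demand. Whether the logarithmic factors in Theorems 3 and 4(b) are necessary remains open.

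## References

[1] S. Zhang, J. Li, H. Luo, J. Gao, L. Zhao, and X. Shen, "Low-latency and fresh content provision in information-centric vehicular networks," arXiv:2005.04358, 2020.

[2] S. Zhang, L. Wang, H. Luo, X. Ma, and S. Zhou, "AoI-delay tradeoff in mobile edge caching with freshness-aware content refreshing," arXiv:2002.05868, 2020.

[3] R. Li, C. Huang, X. Qin, and L. Yang, "AoI-delay tradeoff in mobile edge caching: A mixed-order drift-plus-penalty algorithm," arXiv:2304.08781, 2023.

[4] A. Koley and C. Singh, "Dynamic content caching with waiting costs via restless multi-armed bandits," arXiv:2410.18627, 2024.

[5] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, 2000.

[6] M. Grossglauser and D. Tse, "Mobility increases the capacity of ad hoc wireless networks," *IEEE/ACM Trans. Netw.*, 2002.

[7] A. El Gamal, J. Mammen, B. Prabhakar, and D. Shah, "Optimal throughput-delay scaling in wireless networks, Part I: The fluid model," *IEEE Trans. Inf. Theory*, 2006.

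[8] S. Gitzenis, G. S. Paschos, and L. Tassiulas, "Asymptotic laws for joint content replication and delivery in wireless networks," *IEEE Trans. Inf. Theory*, 2013.

[9] S.-W. Jeon, S.-N. Hong, M. Ji, G. Caire, and A. F. Molisch, "Wireless multihop device-to-device caching networks," arXiv:1511.02574, 2015.

[10] M. Mahdian and E. Yeh, "Throughput and delay scaling of content-centric ad hoc and heterogeneous wireless networks," arXiv:1504.03754, 2015.

[11] G. Alfano, M. Garetto, and E. Leonardi, "Content-centric wireless networks with limited buffers: When mobility hurts," in *Proc. IEEE INFOCOM*, 2013.

[12] B. Azimdoost, C. Westphal, and H. R. Sadjadpour, "Fundamental limits on throughput capacity in information-centric networks," arXiv:1610.06138, 2016.

[13] B. M. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann, "Exploiting locality for data management in systems of limited bandwidth," in *Proc. IEEE FOCS*, 1997.

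[14] X. Liu, Q. Huang, and Y. Zhang, "Combs, needles, haystacks: Balancing push and pull for discovery in large-scale sensor networks," in *Proc. ACM SenSys*, 2004.

[15] B. Buyukates, A. Soysal, and S. Ulukus, "Age of information scaling in large networks," arXiv:1811.05961, 2018.

[16] M. Zhang, H. H. Yang, A. Arafa, and H. V. Poor, "Age of information in mobile networks: Fundamental limits and tradeoffs," in *Proc. ACM MobiHoc*, 2024.

[17] S. Ioannidis, A. Chaintreau, and L. Massoulié, "Optimal and scalable distribution of content updates over a mobile social network," in *Proc. IEEE INFOCOM*, 2009.

[18] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[19] B. Haeupler, D. Wajc, and G. Zuzic, "Network coding gaps for completion times of multiple unicasts," in *Proc. IEEE FOCS*, 2020.

[20] L. G. Valiant, "A scheme for fast parallel communication," *SIAM J. Comput.*, 1982.

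[21] M. J. Neely, "Delay analysis for maximal scheduling with flow control in wireless networks with bursty traffic," *IEEE/ACM Trans. Netw.*, 2009.

[22] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
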